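\documentclass[11pt]{article}
\usepackage{fullpage,times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\mathchardef\mhyphen="2D
\newcommand{\mindisagree}{\ensuremath{\mathsf{min\mhyphen disagree}}}
\newcommand{\maxagree}{\ensuremath{\mathsf{max\mhyphen agree}}}
\newcommand{\disagree}{\ensuremath{\mathsf{disagree}}}
\newcommand{\agree}{\ensuremath{\mathsf{agree}}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\harm}{\mathcal{H}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Weighted Correlation Clustering in Data Streams, Simplified}
\author{Claude}
\date{Autonomous unpublished manuscript}
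\maketitle

\begin{abstract}
Correlation clustering with arbitrary weights is usually approximated by
solving a convex program that is much larger than the input. Ahn, Cormode,
Guha, McGregor and Wirth showed how to obtain the same guarantees from one
pass over a dynamic stream: a $0.7666(1-\epsilon)$-approximation for
agreements in $\tO(n\epsilon^{-2})$ space, and a logarithmic approximation
for disagreements if the negative edges can also be stored. We give short
proofs of both theorems, with the same space bounds and better running times.

Each of our algorithms repeats one explicit update, and we compare it
directly with an optimal clustering. For agreements, the algorithm consists
of edge sampling and repeated power iteration. It needs no cut sparsifier,
SDP solver or matrix exponential. For disagreements, it repeatedly lengthens
a short cycle. Neither proof uses duality, a guess of the optimum, or the
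repair of an infeasible solution.
\end{abstract}

\section{Introduction}

In correlation clustering, introduced by \citet{BBC}, we are given a
graph~$G$ on $n$ nodes whose edges have signed weights~$w_e$. Write $E^+$ and
$E^-$ for the positive and negative edges. A clustering~$\calC$, that is, a
partition of the nodes, \emph{agrees} with the positive edges inside its
clusters and the negative edges between them. It \emph{disagrees} with the
other edges. Put
\[
\agree(G,\calC)=\sum_{e\text{ agrees}}|w_e|\,,\qquad
\disagree(G,\calC)=\sum_{e\text{ disagrees}}|w_e|\,,
\]
and let $\maxagree(G)$ and $\mindisagree(G)$ be the best values of these
quantities. Linear programming gives an $O(\log n)$-approximation for
\mindisagree\ \citep{CGW,DEFI}. Semidefinite programming gives a
$0.7666$-approximation for \maxagree\ \citep{Swamy}, recently improved to
$0.7818$ by \citet{GM}.

\paragraph{Correlation Clustering in Data Streams.}
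The central result of \citet{ACGMW} is that the $O(\log n)$ and $0.7666$
guarantees can be achieved in one pass and small space, where the space bound
also covers the computation after the pass. It consists of two theorems,
proved in Sections~3.4 and~4 of their paper, and these are the theorems that
we reprove. We do not treat their separate results on unit and bounded
weights, or their lower bounds.

Very simple streaming algorithms are now known for complete graphs with unit
weights; see \citet{CM}. Less has changed for arbitrary weights. For
\maxagree, the closest later work is by \citet{SNS}. They combine a spectral
sparsifier with a Frank--Wolfe method for a smoothed SDP, bound the
infeasibility of its output by duality, and repair it before rounding. Their
time bound grows faster than $n^3$, so it does not recover the near-linear
time of the original theorem. For \mindisagree, the recent algorithm of
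\citet{DJLP} calls the original procedure as a subroutine.

\paragraph{Computational Model.}
We use the model of \citet{ACGMW}. The stream has $m$ updates. Each inserts
or deletes an edge and states its weight, a nonzero integer of magnitude at
most $\poly(n)$. In space bounds, $|E^-|$ means either the largest number of
negative edges present at one time or a known bound on their final number. As
in the original analysis, a real number occupies one word and arithmetic has
unit cost. The notation $\tO$ hides powers of $\log(n/\epsilon)$, and ``with
high probability'' means with probability $1-O(n^{-c})$ for any chosen
constant~$c$. We assume $0<\epsilon\le 1/2$. It suffices to prove each
guarantee with $O(\epsilon)$ in place of~$\epsilon$.

\subsection{Our Results}

Table~\ref{tab} compares our bounds with the original ones.

\begin{table}[ht]
\caption{Single-pass results for arbitrary weights. Here $\kappa=|E^-|$,
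$S=n\epsilon^{-2}+\kappa$ and $\harm_\kappa=\sum_{j\le\kappa}1/j$. For
\mindisagree, the time is that spent after the pass.}
\label{tab}
\centering\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
Problem & Proof & Space & Time & Approximation Factor\\
\hline
\maxagree & \citet{ACGMW} & $\tO(n\epsilon^{-2})$ & $\tO(m+n\epsilon^{-10})$ & $0.7666(1-\epsilon)$\\
 & Theorem~\ref{thm:max} & $\tO(n\epsilon^{-2})$ & $\tO(m+n\epsilon^{-7})$ & $0.7666(1-\epsilon)$\\
\hline
\mindisagree & \citet{ACGMW} & $\tO(S)$ & $\tO(S^2\epsilon^{-3})$ & $3(1+\epsilon)\log\kappa$\\
 & Theorem~\ref{thm:min} & $\tO(S)$ & $\tO(S^2\epsilon^{-2})$ & $2(1+\epsilon)\harm_\kappa$\\
\hline
\end{tabular}
\end{table}

\paragraph{Max-Agree.}
Like the original proof, ours takes the constant $0.7666$ from Swamy's
analysis of the rounding of a single edge. Apart from that, it uses only
textbook facts about hashing, sparse recovery and Gaussians. The optimization
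step, which is the difficult part in small space, is proved from scratch.

\paragraph{Min-Disagree.}
We cite a streaming cut sparsifier, as the original proof does, and prove the
optimization and rounding steps in full. The factor stated by \citet{ACGMW}
as $3\log\kappa$ is $3\ln(\kappa+1)$ in their analysis. Ours is no larger:
summing $2/j\le3\ln(1+1/j)$ gives $2\harm_\kappa\le3\ln(\kappa+1)$. Also
$2\harm_\kappa\le3\log_2\kappa$ for $\kappa\ge2$, by induction from equality
at $\kappa=2$.

\subsection{Techniques and Roadmap}

Section~\ref{sec:basic} reduces each problem to a sparse graph. For
\maxagree\ an additive error is acceptable, so the folklore method of
sampling edges in proportion to their weights replaces cut sparsification.

Section~\ref{sec:min} treats \mindisagree. The original proof runs
multiplicative weights on a dual LP whose variables and constraints change
with a guess of the optimum. It uses region growing as an oracle and discards
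light edges to control the width. We observe that two classical ideas make
all of this unnecessary: the length update of \citet{GK}, scheduled as by
\citet{Fleischer}, and the random partition of \citet{CKR}. The comparison
with an integral optimum is in the style of the analysis of Winnow by
\citet{Littlestone}. In this section only the combination is ours.

Section~\ref{sec:max} treats \maxagree\ and contains the main simplification.
The original proof uses the SDP solver of \citet{Steurer}, a search for the
optimum, an oracle with four kinds of separating hyperplane, and a rounding
argument for approximately feasible solutions. We instead give a value to
\emph{every} family of vectors, so there are no constraints to satisfy. One
formula then produces a matrix that is orthogonal to the current Gram matrix
and, unless the current value is good, correlates with an optimal clustering
(Lemma~\ref{lem:direction}). We add up these matrices. Orthogonality keeps the
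top eigenvalue of the sum small, so some value must have been good
(Lemma~\ref{lem:power}).

The ingredients have precedents. Scaling by weighted degrees and the
monotonicity of rounding both appear in \citet{ACGMW}. \citet{LP} present the
\textsc{Max-Cut} algorithm of \citet{AK} as mirror descent with random
projections and an exact penalty on the diagonal, and \citet{BKF} use the
signs of the diagonal errors as an update. Our diagonal term follows these
works. Polynomial potentials are standard in online learning \citep{CL}, and
\citet{DKPP} use the trace of a matrix power as a potential in streaming
robust statistics. Combining these ideas as below lets us dispense with a
general regret theorem, the Golden--Thompson inequality and approximations of
the exponential.

\section{Basic Data Structures}\label{sec:basic}

\subsection{First Data Structure: Sparsification}

\begin{theorem}[{\citealp[Theorem~1]{KNST}}]\label{thm:sparse}
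From one pass over a dynamic stream defining an unweighted graph, using
$\tO(n\epsilon^{-2})$ space and $\tO(n\epsilon^{-2})$ time after the pass,
one can compute with high probability a weighted subgraph with
$\tO(n\epsilon^{-2})$ edges that preserves every cut within a factor
$1\pm\epsilon$.
\end{theorem}

Apply this to each binary digit of the positive weights, and add the results
with the corresponding powers of two. Let $H$ consist of these edges together
with $E^-$, which we store exactly. (If only the final size of $E^-$ is
bounded, use fact~(a) below.) The positive weight between clusters is half
the sum of the positive cuts defined by the individual clusters. Hence
\begin{equation}\label{eq:sparse}
\disagree(H,\calC)=(1\pm\epsilon)\,\disagree(G,\calC)
\quad\text{for every }\calC.
\end{equation}

\subsection{Second Data Structure: Edge Sampling}

We use three standard facts.
\begin{enumerate}
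\item[(a)] A sketch of size $\tO(N)$, with $\tO(1)$ time per update, recovers
the final weighted edge set of a stream if that set has at most $N$ edges.
Recovery takes $\tO(N)$ time and succeeds with high probability
\citep[see][]{CF}.
\item[(b)] A random polynomial of degree less than $t$ over
$\mathbb F_{2^b}$ has $t$-wise independent uniform values. For
$b=O(\log n)$, it can be evaluated at $t$ points in $\tO(t)$ time and space
\citep[Chapter~10]{GG}.
\item[(c)] Let $t\ge4$ be even, and let $\xi$ be a sum of $t$-wise
independent variables in $[0,1]$, with mean~$\mu$. Then
$\Pr[|\xi-\mu|\ge a]\le8\big((t\mu+t^2)/a^2\big)^{t/2}$ \citep{BR}.
\end{enumerate}

\begin{lemma}\label{lem:sample}
Let $W=\sum_e|w_e|$. In one pass, $\tO(n\epsilon^{-2})$ space and
$\tO(m+n\epsilon^{-2})$ time, we can find with high probability a graph $H$
with $\tO(n\epsilon^{-2})$ edges such that
$|\agree(H,\calC)-\agree(G,\calC)|\le\epsilon W$ for every~$\calC$.
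\end{lemma}

\begin{proof}
Let $t=2\lceil n\log_2n\rceil$ and $N=12t/\epsilon^2$. For each power of two
$\tau\le\poly(n)$, hash the node pairs $t$-wise independently to
$\{0,\dots,\tau-1\}$. Pass an update of $e$ to a sketch of capacity $3N$ for
this $\tau$ if the hash of $e$ is less than $|w_e|$. By~(a) and~(b),
processing the updates in batches of $t$ meets the resource bounds. We also
maintain~$W$.

After the pass, choose the least $\tau$ with $W\le2N\tau$. Let $H$ consist of
the edges in its sketch, with weights $\sgn(w_e)\max(|w_e|,\tau)$. If
$\tau=1$, then $G$ has at most $2N$ edges and $H=G$. Otherwise $N\tau<W$.
Edge $e$ is kept with probability $\min(1,|w_e|/\tau)$, so its expected new
weight is~$w_e$, and edges with $|w_e|\ge\tau$ contribute no error. Thus
$(\agree(H,\calC)-\agree(G,\calC))/\tau$ is the deviation of a sum of
$t$-wise independent indicators from its mean, which is at most $2N$. By~(c),
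this deviation reaches $\epsilon N$ in magnitude with probability at most
$8\cdot2^{-t}\le8n^{-2n}$. The same bound applies to the event that more than
$3N$ edges are kept. Take a union bound over the at most $n^n$ clusterings.
\end{proof}

\section{Lengthening Cycles in Small Space: \mindisagree}\label{sec:min}

\begin{theorem}\label{thm:min}
Let $\kappa=|E^-|$ and $S=n\epsilon^{-2}+\kappa$. One pass, $\tO(S)$ space and
$\tO(S^2\epsilon^{-2})$ time after the pass suffice to find, with high
probability, a clustering $\calC$ with
$\disagree(G,\calC)\le2(1+\epsilon)\harm_\kappa\cdot\mindisagree(G)$.
\end{theorem}

We work with the graph $H$ of~\eqref{eq:sparse}, without its isolated nodes.
It has $s=\tO(S)$ edges. Let $c_e$ be the magnitude of the weight of $e$
in~$H$, and let $\opt=\mindisagree(H)$.

Call a cycle \emph{bad} if it has exactly one negative edge. Every clustering
disagrees with an edge of every bad cycle: if it agrees with the positive
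ones, then it puts the whole cycle in one cluster \citep[cf.][]{DEFI}. If
there is no bad cycle, we return the connected components of the positive
edges, at no cost. Assume from now on that there is one. Call edge lengths
$x_e\ge0$ \emph{feasible} if every bad cycle has length at least~$1$. Their
\emph{cost} is $\sum_ec_ex_e$.

\begin{algorithm}[ht]
\caption{Finding feasible lengths.}\label{alg:min}
\begin{algorithmic}[1]
\STATE Set $y_e\leftarrow1/c_e$ for all $e$. Throughout, $\Phi$ denotes $\sum_ec_ey_e$.
\LOOP
\STATE Start a \emph{phase}: let $\lambda$ be the least $y$-length of a bad
cycle, and record the feasible lengths $y/\lambda$.
\FOR{each negative edge $f$}
\WHILE{a shortest bad cycle $P$ through $f$ has $y$-length less than $(1+\epsilon)\lambda$}
\STATE Take a \emph{step}: let $\gamma=\min_{e\in P}c_e$, and set
$y_e\leftarrow(1+\epsilon\gamma/c_e)\,y_e$ for all $e\in P$.
\STATE If $\Phi\ge s^{1/\epsilon}$, stop and return the cheapest recorded lengths.
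\ENDWHILE
\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:lengths}
Algorithm~\ref{alg:min} returns feasible lengths of cost at most
$(1+O(\epsilon))\,\opt$, in $O(s)$ space and $\tO(s^2\epsilon^{-2})$ time.
\end{lemma}

\begin{proof}
At all times $1\le c_ey_e\le\Phi\le(1+\epsilon)s^{1/\epsilon}$. So each
$y_e$, and hence also $\lambda$, can grow by a factor $1+\epsilon$ only
$L=O(\epsilon^{-2}\log s)$ times. Each step multiplies some $y_e$ by this
factor, and each completed phase multiplies $\lambda$ by at least this
factor. There are therefore at most $sL$ steps and $L+1$ phases. A shortest
bad cycle through $f$ is found by one run of Dijkstra's algorithm on the
positive edges, so $O(sL)$ runs suffice. We store only the cheapest record.

Let $\beta$ be the returned cost and $\Gamma$ the sum of $\gamma$ over all
steps. Since $\Phi$ only grows, $\beta\le\Phi/\lambda$ throughout. A step
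raises $\Phi$ by
$\epsilon\gamma\sum_{e\in P}y_e\le\epsilon(1+\epsilon)\gamma\,\Phi/\beta$.
Initially $\Phi=s$, so at the end
\[
(1-\epsilon)\ln\Phi\le\ln(\Phi/s)\le\epsilon(1+\epsilon)\Gamma/\beta\,.
\]
Now let $F$ be the set of disagreements of an optimal clustering. The sum
$\sum_{e\in F}c_e\ln(c_ey_e)$ starts at $0$ and ends at most at
$\opt\cdot\ln\Phi$. In each step $P$ contains some $e\in F$, so the sum grows
by at least $c_e\ln(1+\epsilon\gamma/c_e)\ge\gamma\ln(1+\epsilon)$. Hence
$\Gamma\ln(1+\epsilon)\le\opt\cdot\ln\Phi$. Together the two bounds give
\[
\beta\le\frac{\epsilon(1+\epsilon)}{(1-\epsilon)\ln(1+\epsilon)}\,\opt
=(1+O(\epsilon))\,\opt\,.\qedhere
\]
\end{proof}

\paragraph{Rounding the Lengths.}
Let $d$ be the shortest-path distance along positive edges under feasible
lengths~$x$. Choose one endpoint of each negative edge, and call the chosen
nodes \emph{centers}. Order the centers at random, and independently draw $r$
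uniformly from $[0,1/2]$. Assign each node to the first center within
distance~$r$ of it. The unassigned nodes form one further cluster.

\begin{lemma}\label{lem:ckr}
Each edge $uv$ is a disagreement with probability at most $2\harm_\kappa x_{uv}$.
\end{lemma}

\begin{proof}
Suppose $uv$ is negative. One endpoint is a center and so is assigned. If $u$
and $v$ share a cluster, it follows that $2r\ge d(u,v)\ge1-x_{uv}$. This has
probability at most~$x_{uv}$.

Suppose $uv$ is positive. Number the centers so that their distances
$a_1,a_2,\dots$ to the set $\{u,v\}$ are nondecreasing. If $u$ and $v$ are
separated, consider the first center in the random order that is within
distance $r$ of either; say it has number~$j$. It reaches only one of them,
so $a_j\le r<a_j+x_{uv}$. It also precedes centers $1,\dots,j-1$. For fixed
$j$ these two events are independent, with probabilities at most $2x_{uv}$
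and~$1/j$. Sum over $j\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Round the lengths of Lemma~\ref{lem:lengths} independently
$O(\epsilon^{-1}\log n)$ times, and keep the best clustering of~$H$. Each
trial takes $O(s)$ space and at most $\kappa$ runs of Dijkstra's algorithm.
By Lemma~\ref{lem:ckr} and Markov's inequality, each has cost at most
$2(1+O(\epsilon))\harm_\kappa\,\opt$ with probability at least
$\epsilon/(1+\epsilon)$. Now apply~\eqref{eq:sparse}.
\end{proof}

\section{Power Iteration in Small Space: \maxagree}\label{sec:max}

\begin{theorem}\label{thm:max}
One pass, $\tO(n\epsilon^{-2})$ space and $\tO(m+n\epsilon^{-7})$ time
suffice to find, with high probability, a clustering $\calC$ with
$\agree(G,\calC)\ge0.7666(1-\epsilon)\,\maxagree(G)$.
\end{theorem}

We now work with the graph $H$ of Lemma~\ref{lem:sample}, without its
isolated nodes. It has $s=\tO(n\epsilon^{-2})$ edges. In this section $w_e$
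denotes a weight in~$H$, scaled so that $\sum_e|w_e|=1$. Let
$\opt=\maxagree(H)$ and $d_i=\frac12\sum_j|w_{ij}|$, so that $\sum_id_i=1$.
For symmetric matrices, write $A\circ X=\sum_{i,j}A_{ij}X_{ij}$, and let
$\|A\|$ be the spectral norm. Recall that $|A\circ X|\le\|A\|$ if $X$ is
positive semidefinite with trace~$1$.

Let $Y$ be any matrix with one row per node. Let $u_i$ be the unit vector in
the direction of row~$i$ (a fixed unit vector if the row is zero), and let
$\rho_{ij}=u_i\cdot u_j$. Define
\[
\val(Y)=\sum_e|w_e|\,f_e(\rho_e)\,,\qquad
f_e(\rho)=\begin{cases}
\rho&\text{if $e$ is positive,}\\
\min(1,1-\rho)&\text{if $e$ is negative.}
\end{cases}
\]
The minimum takes the place of the usual constraints $\rho_{ij}\ge0$. We
first find $Y$ with $\val(Y)\ge\opt-O(\epsilon)$, and then show that every
$Y$ can be rounded.

\subsection{The Update}

Let $Q_{ij}=|w_{ij}|/(2\sqrt{d_id_j})$ on the edges, with zeros elsewhere.
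For every vector~$a$,
\begin{equation}\label{eq:Q}
a^TQa=\sum_{ij\in H}|w_{ij}|\frac{a_ia_j}{\sqrt{d_id_j}}
\le\sum_{ij\in H}\frac{|w_{ij}|}{2}\Big(\frac{a_i^2}{d_i}+\frac{a_j^2}{d_j}\Big)
=\|a\|^2.
\end{equation}
Given $Y\ne0$, put $X=YY^T/\Tr(YY^T)$ and $r_i=X_{ii}/d_i$. Let
$\sigma_e\in\{-1,0,1\}$ be the slope of $f_e$ at $\rho_e$, taking $0$ at the
corner. Define symmetric matrices $A$ and $B(Y)$ by
\[
A_{ij}=\sigma_{ij}Q_{ij}\ \ (ij\in H)\,,\qquad
A_{ii}=2\sgn(1-r_i)\,,\qquad
B(Y)=\tfrac16\big(A-(A\circ X)I\big)\,,
\]
where all other entries of $A$ are zero.

For the analysis, fix an optimal clustering. Let $\rho^*_{ij}$ be $1$ if $i$
and $j$ share a cluster and $0$ otherwise, and let
$X^*_{ij}=\sqrt{d_id_j}\,\rho^*_{ij}$. Then $X^*$ is positive semidefinite
with trace~$1$, and $\opt=\sum_e|w_e|f_e(\rho^*_e)$.

\begin{lemma}\label{lem:direction}
The matrix $B=B(Y)$ satisfies:
\begin{enumerate}
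\item[(i)] $B\circ YY^T=0$;
\item[(ii)] $|B_{ij}|\le\frac16(Q+5I)_{ij}$ for all $i,j$, and $\|B\|\le1$;
\item[(iii)] $B\circ X^*\ge\frac16(\opt-\val(Y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $\Tr X=1$. The entries of $A$ are bounded in magnitude
by those of $Q+2I$, so~\eqref{eq:Q} gives $|A\circ X|\le\|A\|\le3$. This
proves the first claim of~(ii), and~\eqref{eq:Q} then gives the second.

For (iii), use $X_{ij}=\sqrt{d_id_j}\sqrt{r_ir_j}\,\rho_{ij}$, and distribute
the diagonal contribution $\sum_i2d_i|1-r_i|$ over the edges:
\[
6B\circ X^*=A\circ(X^*-X)=\sum_{ij\in H}|w_{ij}|
\Big(\sigma_{ij}\big(\rho^*_{ij}-\sqrt{r_ir_j}\,\rho_{ij}\big)
+|1-r_i|+|1-r_j|\Big).
\]
Since $\sqrt{r_ir_j}$ lies between $r_i$ and $r_j$, we have
$|1-\sqrt{r_ir_j}|\le|1-r_i|+|1-r_j|$. As $|\sigma_{ij}\rho_{ij}|\le1$, the
large bracket is at least $\sigma_{ij}(\rho^*_{ij}-\rho_{ij})$. By concavity
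of $f_{ij}$, this is at least $f_{ij}(\rho^*_{ij})-f_{ij}(\rho_{ij})$.
\end{proof}

\subsection{The Iteration}

Set $p=\lceil(c+1)\epsilon^{-1}\ln n\rceil$, $q=2p+1$,
$T=\lceil q/\epsilon\rceil$ and $k=\lceil2/\epsilon^2\rceil$.

\begin{algorithm}[ht]
\caption{Finding vectors of high value.}\label{alg:max}
\begin{algorithmic}[1]
\STATE $M\leftarrow I$.
\FOR{$t=1$ to $T$}
\STATE Draw a matrix $R$ with one row per node, $k$ columns, and independent
uniform entries $\pm1/\sqrt k$.
\STATE Compute $Y_t=M^pR$ by $p$ multiplications, and set $M\leftarrow M+B(Y_t)/(2T)$.
\ENDFOR
\STATE Return the $Y_t$ of largest value.
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:direction}(ii), $M\succeq I/2$ at all times. We track
$\Tr M^q$, beginning with its change in one iteration.

\begin{lemma}\label{lem:taylor}
In an iteration that replaces $M$ by $M'=M+B/(2T)$,
\[
\Tr(M')^q\le\Big(1+\frac{q^2}{T^2}\Big)\Tr M^q+\frac{q}{2T}\,B\circ M^{2p}.
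\]
\end{lemma}

\begin{proof}
For $0\le\theta\le1/(2T)$, let $N=M+\theta B$ and $\phi(\theta)=\Tr N^q$.
Then $\phi'(0)=q\,B\circ M^{2p}$. Also $I/2\preceq N\preceq(1+1/T)M$, so
comparing eigenvalues gives $\phi(\theta)\le e^{q/T}\phi(0)\le2\phi(0)$.
Write $B$ in an orthonormal eigenbasis of $N$, with eigenvalues
$\lambda_i\ge1/2$. By the weighted AM--GM inequality and the symmetry of~$B$,
\[
\phi''(\theta)=q\sum_{\ell=0}^{q-2}\Tr(N^\ell BN^{q-2-\ell}B)
=q\sum_{\ell=0}^{q-2}\sum_{i,j}B_{ij}^2\lambda_i^\ell\lambda_j^{q-2-\ell}
\le q^2\sum_{i,j}B_{ij}^2\lambda_i^{q-2}.
\]
Since $\sum_jB_{ij}^2\le\|B\|^2\le1$ and $\lambda_i^{q-2}\le4\lambda_i^q$, we
get $\phi''(\theta)\le4q^2\phi(\theta)\le8q^2\phi(0)$. Apply Taylor's theorem.
\end{proof}

\begin{lemma}\label{lem:power}
With high probability, Algorithm~\ref{alg:max} returns $Y$ with
$\val(Y)\ge\opt-O(\epsilon)$.
\end{lemma}

\begin{proof}
Consider one iteration, and condition on the current~$M$. Let $v_i$ be row
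$i$ of $M^p$ and let $a_i=\|v_i\|$. The entry $(Y_tY_t^T)_{ij}$ is the
average of $k$ independent copies of $(v_i\cdot g)(v_j\cdot g)$, where $g$ is
a random sign vector. Each copy has mean $(M^{2p})_{ij}$ and variance
$\sum_{h<\ell}(v_{ih}v_{j\ell}+v_{i\ell}v_{jh})^2\le2a_i^2a_j^2$. Hence
$\mathbb E\,|(M^{2p}-Y_tY_t^T)_{ij}|\le\epsilon a_ia_j$.

The matrix $B=B(Y_t)$ depends on $R$, but the bound on its entries in
Lemma~\ref{lem:direction}(ii) does not. Together with
Lemma~\ref{lem:direction}(i) and~\eqref{eq:Q}, that bound gives
\[
\mathbb E\big[B\circ M^{2p}\big]
=\mathbb E\big[B\circ(M^{2p}-Y_tY_t^T)\big]
\le\frac\epsilon6\,a^T(Q+5I)a
\le\epsilon\|a\|^2=\epsilon\Tr M^{2p}\le2\epsilon\Tr M^q.
\]
By Lemma~\ref{lem:taylor} and $q/T\le\epsilon$, each iteration multiplies
$\mathbb E\Tr M^q$ by at most $1+2\epsilon q/T$. So the final matrix has
$\mathbb E\Tr M^q\le ne^{2\epsilon q}$. By Markov's inequality,
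$\|M\|\le e^{3\epsilon}$ except with probability at most
$ne^{-\epsilon q}\le n^{-c}$. When this bound holds,
Lemma~\ref{lem:direction}(iii) gives
\[
e^{3\epsilon}\ge M\circ X^*=1+\frac1{2T}\sum_{t=1}^TB(Y_t)\circ X^*
\ge1+\frac1{12}\Big(\opt-\max_t\val(Y_t)\Big).\qedhere
\]
\end{proof}

\paragraph{Rounding the Vectors.}
Consider two ways to cluster unit vectors. The first cuts them with two
independent random hyperplanes through the origin. The second draws
independent standard Gaussian vectors $g_1,\dots,g_6$ and puts $u$ in the
cluster $\ell$ that maximizes $g_\ell\cdot u$.

\begin{theorem}[\citealp{Swamy}]\label{thm:swamy}
Let $\alpha=0.7666$. For a fixed random mixture of these two procedures, the
probability $P(\rho)$ that unit vectors with inner product $\rho$ share a
cluster satisfies $P(\rho)\ge\alpha\rho$ and $1-P(\rho)\ge\alpha(1-\rho)$ for
$0\le\rho\le1$.
\end{theorem}

\begin{lemma}\label{lem:round}
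For every $Y$, applying this mixture to the vectors $u_i$ gives a clustering
$\calC$ with $\mathbb E\,\agree(H,\calC)\ge\alpha\val(Y)$.
\end{lemma}

\begin{proof}
We show that each edge $e=ij$ agrees with probability at least
$\alpha f_e(\rho)$, where $\rho=\rho_e$. For $\rho\ge0$ this is
Theorem~\ref{thm:swamy}. For $\rho<0$ it is trivial if $e$ is positive. If
$e$ is negative, it follows from $1-P(0)\ge\alpha$, provided that $P$ is
nondecreasing.

For two hyperplanes the probability of sharing a cluster is
$(1-\arccos(\rho)/\pi)^2$, which is increasing. For the second procedure it
is six times the probability that all of $(g_1-g_\ell)\cdot u_i$ and
$(g_1-g_\ell)\cdot u_j$, for $2\le\ell\le6$, are positive. The only
covariances among these variables that depend on $\rho$ equal $\rho$
or~$2\rho$. By the inequality of \citet{Slepian}, increasing the covariances
of centered Gaussians with fixed variances cannot decrease the probability
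that all are positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Run Algorithm~\ref{alg:max} on $H$, round its output
$O(\epsilon^{-1}\log n)$ times, and keep the best clustering $\calC$ of~$H$.
A random variable in $[0,1]$ is at least its mean minus $\epsilon$ with
probability at least~$\epsilon$. So Lemmas~\ref{lem:power}
and~\ref{lem:round} give $\agree(H,\calC)\ge\alpha\cdot\opt-O(\epsilon)$ with
high probability. In any graph, \maxagree\ is at least half the total
absolute weight: use either one cluster or all singletons. Both this additive
error and that of Lemma~\ref{lem:sample} are therefore relative errors of
$O(\epsilon)$.

The matrix $M$ is supported on the diagonal and the edges of~$H$, and we keep
only the current and the best~$Y_t$. Thus Algorithm~\ref{alg:max} uses
$O(s+nk)=\tO(n\epsilon^{-2})$ space and $O(Tpks)=\tO(n\epsilon^{-7})$ time.
Each rounding and its evaluation take $O(nk+s)$ time.
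\end{proof}

\paragraph{Remark.}
\citet{GM} establish the inequalities of Theorem~\ref{thm:swamy} with
$\alpha=0.7818$, for a mixture of the second procedure with four and with
five Gaussian vectors. The proof of Lemma~\ref{lem:round} works for any
number of Gaussian vectors, so their constant carries over to
Theorem~\ref{thm:max}.

\begin{thebibliography}{99}\small

\bibitem[Ahn et~al.(2018)]{ACGMW}
K.~J. Ahn, G.~Cormode, S.~Guha, A.~McGregor, and A.~Wirth.
Correlation clustering in data streams. arXiv:1812.02023, 2018.
Preliminary version in \emph{ICML}, 2015.

\bibitem[Arora and Kale(2007)]{AK}
S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite
programs. In \emph{STOC}, 2007.

\bibitem[Bansal et~al.(2004)]{BBC}
N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering.
\emph{Machine Learning}, 56, 2004.

\bibitem[Bellare and Rompel(1994)]{BR}
M.~Bellare and J.~Rompel. Randomness-efficient oblivious sampling.
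In \emph{FOCS}, 1994.

\bibitem[Brand\~ao et~al.(2019)]{BKF}
F.~G.~S.~L. Brand\~ao, R.~Kueng, and D.~Stilck Fran\c{c}a. Faster quantum and
classical SDP approximations for quadratic binary optimization.
arXiv:1909.04613, 2019.

\bibitem[Calinescu et~al.(2004)]{CKR}
G.~Calinescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the
0-extension problem. \emph{SIAM J. Comput.}, 34, 2004.

\bibitem[Cesa-Bianchi and Lugosi(2003)]{CL}
N.~Cesa-Bianchi and G.~Lugosi. Potential-based algorithms in on-line
prediction and game theory. \emph{Machine Learning}, 51, 2003.

\bibitem[Chakrabarty and Makarychev(2023)]{CM}
S.~Chakrabarty and K.~Makarychev. Single-pass pivot algorithm for correlation
clustering. Keep it simple! arXiv:2305.13560, 2023.

\bibitem[Charikar et~al.(2005)]{CGW}
M.~Charikar, V.~Guruswami, and A.~Wirth. Clustering with qualitative
information. \emph{J. Comput. Syst. Sci.}, 71, 2005.

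\bibitem[Cormode and Firmani(2014)]{CF}
G.~Cormode and D.~Firmani. A unifying framework for $\ell_0$-sampling
algorithms. \emph{Distributed and Parallel Databases}, 32, 2014.

\bibitem[Demaine et~al.(2006)]{DEFI}
E.~D. Demaine, D.~Emanuel, A.~Fiat, and N.~Immorlica. Correlation clustering
in general weighted graphs. \emph{Theor. Comput. Sci.}, 361, 2006.

\bibitem[Diakonikolas et~al.(2022)]{DKPP}
I.~Diakonikolas, D.~M. Kane, A.~Pensia, and T.~Pittas. Streaming algorithms
for high-dimensional robust statistics. In \emph{ICML}, 2022.

\bibitem[Dong et~al.(2025)]{DJLP}
Y.~Dong, S.~Jiang, S.~Li, and P.~Peng. Learning-augmented streaming
algorithms for correlation clustering. arXiv:2510.10705, 2025.

\bibitem[Fleischer(2000)]{Fleischer}
L.~K. Fleischer. Approximating fractional multicommodity flow independent of
the number of commodities. \emph{SIAM J. Discrete Math.}, 13, 2000.

\bibitem[Garc\'ia-Soriano and Miyauchi(2026)]{GM}
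D.~Garc\'ia-Soriano and A.~Miyauchi. Hermite brings a laptop: Analyzing
Frieze--Jerrum rounding yields improved approximations for clustering
problems. arXiv:2609.35453, 2026.

\bibitem[Garg and K\"onemann(2007)]{GK}
N.~Garg and J.~K\"onemann. Faster and simpler algorithms for multicommodity
flow and other fractional packing problems. \emph{SIAM J. Comput.}, 37, 2007.

\bibitem[von~zur Gathen and Gerhard(2013)]{GG}
J.~von~zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}.
Cambridge University Press, third edition, 2013.

\bibitem[Kapralov et~al.(2019)]{KNST}
M.~Kapralov, N.~Nouri, A.~Sidford, and J.~Tardos. Dynamic streaming spectral
sparsification in nearly linear time and space. arXiv:1903.12150, 2019.

\bibitem[Lee and Padmanabhan(2019)]{LP}
Y.~T. Lee and S.~Padmanabhan. An $\tO(m/\varepsilon^{3.5})$-cost algorithm
for semidefinite programs with diagonal constraints. arXiv:1903.01859, 2019.

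\bibitem[Littlestone(1988)]{Littlestone}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new
linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem[Shinde et~al.(2021)]{SNS}
N.~Shinde, V.~Narayanan, and J.~Saunderson. Memory-efficient approximation
algorithms for Max-$k$-Cut and correlation clustering. In \emph{NeurIPS},
2021. arXiv:2110.00779.

\bibitem[Slepian(1962)]{Slepian}
D.~Slepian. The one-sided barrier problem for Gaussian noise.
\emph{Bell System Technical Journal}, 41, 1962.

\bibitem[Steurer(2010)]{Steurer}
D.~Steurer. Fast SDP algorithms for constraint satisfaction problems.
In \emph{SODA}, 2010.

\bibitem[Swamy(2004)]{Swamy}
C.~Swamy. Correlation clustering: Maximizing agreements via semidefinite
programming. In \emph{SODA}, 2004.

\end{thebibliography}
\end{document}
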